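\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\wt}{\widetilde{\tau}}

\title[The Average Random Access Expectation for DNA Storage]{\textbf{A Short Derivation of the Average \\ Random Access Expectation for DNA Storage}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the random access problem for DNA storage, the $n$ columns of a rank-$k$ generator matrix are drawn independently and uniformly until a requested vector lies in their span. Gruica, Bar-Lev, Ravagnani, and Yaakobi proved that the expected recovery times of the $n$ columns add up to $kn$. We give a simpler proof of this theorem. Keep each drawn column that is not in the span of the earlier ones. A one-line computation shows that the expected recovery time of a column is $n$ times the probability that it is kept, and the theorem follows because the kept columns form a basis. The same identity gives short proofs of two further known results: a counting formula for the expected recovery time of a column, and the fact that the dual of a recovery balanced code is recovery balanced.
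\end{abstract}

\maketitle

\section{Introduction}

A DNA storage system holds data in an unordered pool of synthetic strands. The sequencer that reads the pool cannot choose which strand comes next, so the cost of retrieval depends on how many random reads are needed before decoding becomes possible. Bar-Lev, Sabary, Gabrys, and Yaakobi~\cite{cover} formalized this as the \emph{coverage depth problem}. In its random access version, $k$ information strands are encoded into $n$ strands and the user asks for just one of the former. Without coding this takes $k$ reads in expectation, while suitable codes need fewer. Constructions, bounds, and methods for computing the expectation can be found in~\cite{cover,GBRY,geometry,first,WY,CK}.

This paper concerns a central result of Gruica, Bar-Lev, Ravagnani, and Yaakobi~\cite[Theorem~1]{GBRY}: for every linear code of dimension $k$, under uniform and error-free reads, the expected recovery time averaged over all $n$ \emph{encoded} strands equals $k$. Consequently, a systematic code can improve on uncoded storage only if some of its encoded strands are harder to recover than others. The proof in~\cite{GBRY} cuts the reading process into $k$ phases according to the rank of the reads. It then rewrites the sum of the recovery times as a randomly weighted sum of phase lengths, and evaluates each term by conditioning on its weight. This is the only earlier proof we are aware of, and the recent matroidal treatment of Bar-Lev, L\'opez, Matthews, and Salizzoni~\cite{matroid} quotes the theorem from~\cite{GBRY}.

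We show that the theorem reduces to the fact that a basis has $k$ elements. The reads that increase the rank form a random basis, and the expected recovery time of an encoded strand is $n$ times the probability that it belongs to this basis. The argument needs no phases, waiting-time distributions, or conditional expectations.

The tools are classical. Rank-increasing reads already appear in~\cite{GBRY}, where they delimit the phases, and the basis they form is the output of the greedy algorithm~\cite{edmonds}. Our one computation is the textbook proof of Wald's identity~\cite{wald}, specialized to counting the reads of a strand up to its recovery. The probability of belonging to the greedy basis is the Shapley value~\cite{shapley} of the rank function, and the area theorem of Ashikhmin, Kramer, and ten Brink~\cite{exit} is an analogous sum rule for the erasure channel. In the random access setting, an inequality between rank increments and non-recovery probabilities is used in~\cite[Lemma~2]{pi4}. Our contribution is the direct link between recovery times and the greedy basis, together with the proofs it yields.

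Section~\ref{sec:def} describes the model. Section~\ref{sec:average} contains the complete proof of the theorem. In Section~\ref{sec:cons} we use the same identity to rederive a formula from~\cite{GBRY} and the duality theorem of~\cite{matroid}, and Section~\ref{sec:conclusion} closes with two questions.

\section{Problem Statement}\label{sec:def}

Let $1\le k\le n$ be integers and let $\F_q$ be a finite field. We write $[n]=\{1,\dots,n\}$ and $H_n=\sum_{j=1}^n 1/j$, and we use $\langle\cdot\rangle$ for the $\F_q$-span. We fix a $k$-dimensional linear code $\mC\subseteq\F_q^n$ and a generator matrix $G\in\F_q^{k\times n}$ of $\mC$, with columns $g_1,\dots,g_n$. The matrix need not be systematic, and it may have zero or repeated columns.

Each encoded strand corresponds to a column of $G$, and it is determined by a collection of reads precisely when its column is in the span of the columns read. This leads to the following model.

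\begin{notation}
The \textbf{draws} $d_1,d_2,\dots$ are independent and uniformly distributed on $[n]$. Let $V_0=\{0\}$ and $V_r=\langle g_{d_1},\dots,g_{d_r}\rangle$ for $r\ge1$. For $i\in[n]$, the \textbf{recovery time} of the $i$-th column is
\[
\wt_i(G):=\min\{r\ge0 : g_i\in V_r\}.
\]
In particular, a zero column has recovery time $0$.
\end{notation}

When $G$ is systematic, $\wt_1(G),\dots,\wt_k(G)$ are the recovery times of the information strands. Following~\cite{GBRY}, we say that $\mC$ is \textbf{recovery balanced} if $\E[\wt_i(G)]$ is the same for all $i\in[n]$. Invertible row operations preserve the linear dependencies among the columns, so this property does not depend on the choice of $G$.

\section{The Average Random Access Expectation}\label{sec:average}

In this section we prove~\cite[Theorem~1]{GBRY}. We use a single auxiliary object.

\begin{definition}
The $r$-th draw is \textbf{kept} if $g_{d_r}\notin V_{r-1}$. We denote by $B\subseteq[n]$ the random set of indices $d_r$ obtained in kept draws.
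\end{definition}

The second identity below is the theorem of~\cite{GBRY}, and the first identifies each of its summands.

\begin{theorem}\label{thm:main}
Let $G\in\F_q^{k\times n}$ have rank $k$. Then $\E[\wt_i(G)]=n\Pr[i\in B]$ for all $i\in[n]$, and
\[
\sum_{i=1}^n\E[\wt_i(G)]=kn.
\]
\end{theorem}

Before the proof, we illustrate the set $B$ on the matrix of~\cite[Example~1]{GBRY}.

\begin{example}
Let
\[
G=\begin{pmatrix}1&0&1&0&1\\0&1&0&1&1\end{pmatrix}\in\F_2^{2\times5}.
\]
If the draws begin with $1,3,1,5$, then the first and the fourth draw are kept and $B=\{1,5\}$. In general, list the five indices in order of first appearance. We have $5\in B$ exactly when $5$ comes first, or second, or third after one of the pairs $\{1,3\}$ and $\{2,4\}$. Thus $\Pr[5\in B]=\frac15(1+1+\frac26)=\frac7{15}$. Since $|B|=2$, by symmetry each of the other four indices lies in $B$ with probability $\frac14(2-\frac7{15})=\frac{23}{60}$. Multiplying by $n=5$ gives $\frac{23}{12}$, the expectation found in~\cite[Example~2]{GBRY}.
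\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The index $i$ is kept at draw $r$ if and only if $d_r=i$ and $\wt_i(G)\ge r$. This happens for at most one $r$, because drawing a column recovers it. The two conditions are independent, because the second one says that $g_i\notin V_{r-1}$ and so involves only the earlier draws. Hence
\begin{equation}\label{eq:key}
\Pr[i\in B]=\sum_{r\ge1}\frac1n\Pr[\wt_i(G)\ge r]=\frac1n\,\E[\wt_i(G)].
\end{equation}
With probability one every column is eventually drawn, and then the kept columns form a basis of $\F_q^k$. Therefore $\sum_{i=1}^n\Pr[i\in B]=\E[|B|]=k$, and summing~\eqref{eq:key} over $i$ completes the proof.
\end{proof}

\begin{remark}
Uniformity enters only through the factor $1/n$ in~\eqref{eq:key}. If the draws are independent and each equals $i$ with probability $p_i>0$, for every $i\in[n]$, then the same proof gives
\[
\Pr[i\in B]=p_i\,\E[\wt_i(G)]\qquad\text{and}\qquad\sum_{i=1}^n p_i\,\E[\wt_i(G)]=k.
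\]
With closure in place of span, the proof also applies to every matroid of rank $k$ on $[n]$.
\end{remark}

\section{A General Formula and Recovery Balanced Codes}\label{sec:cons}

This section derives two known results from the first identity of Theorem~\ref{thm:main}. The draws are again uniform. List the elements of $[n]$ in order of first appearance. Relabeling the indices does not change the distribution of the draws, so all $n!$ orders are equally likely. Let $P_i$ be the set of indices that precede $i$ in this order. An index can be kept only at its first appearance, and so Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:order}
\E[\wt_i(G)]=n\Pr\bigl[g_i\notin\langle g_j:j\in P_i\rangle\bigr].
\end{equation}

\subsection{A formula for the expectation}
The next statement is the version for encoded strands of~\cite[Lemma~1]{GBRY}, which is proved there by inclusion-exclusion and an alternating binomial identity; see also~\cite[Lemma~2]{matroid}. It turns out to be~\eqref{eq:order} written as a sum over subsets.

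\begin{corollary}
For $i\in[n]$, let $\widetilde\alpha_i(s)$ be the number of $s$-subsets $S\subseteq[n]$ with $g_i\in\langle g_j:j\in S\rangle$. Then
\[
\E[\wt_i(G)]=nH_n-\sum_{s=0}^{n-1}\frac{\widetilde\alpha_i(s)}{\binom{n-1}{s}}.
\]
\end{corollary}

\begin{proof}
There are $\binom ns-\widetilde\alpha_i(s)$ subsets $S$ of size $s$ with $g_i\notin\langle g_j:j\in S\rangle$, and none of them contains $i$. Each of them equals $P_i$ with probability $s!\,(n-1-s)!/n!=\frac1n\binom{n-1}{s}^{-1}$. By~\eqref{eq:order},
\[
\E[\wt_i(G)]=\sum_{s=0}^{n-1}\frac{\binom ns-\widetilde\alpha_i(s)}{\binom{n-1}{s}}.
\]
The terms $\binom ns/\binom{n-1}{s}=n/(n-s)$ add up to $nH_n$.
\end{proof}

\subsection{Dual codes}
It was conjectured in~\cite[Conjecture~1]{GBRY} that duality preserves recovery balance. This was proved in~\cite[Theorems~1 and~2]{matroid} through a coordinatewise identity; that paper also reports a separate proof of the conjecture posted under a pseudonym. We use the same standard fact about dual codes as~\cite[Lemma~1]{matroid}, and replace the subset counting by a reversal of the order.

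\begin{corollary}
Suppose that $k<n$ and let $G^\perp$ be a generator matrix of $\mC^\perp$. For all $i\in[n]$ we have
\[
\E[\wt_i(G)]+\E[\wt_i(G^\perp)]=n.
\]
In particular, $\mC$ and $\mC^\perp$ are either both recovery balanced or both not.
\end{corollary}

\begin{proof}
Let $h_1,\dots,h_n$ be the columns of $G^\perp$, and let $Q_i$ be the set of indices that follow $i$ in the order of first appearance. We have $g_i\in\langle g_j:j\in P_i\rangle$ if and only if some codeword of $\mC^\perp$ is nonzero at $i$ and zero on $Q_i$. The codewords of $\mC^\perp$ are the vectors $(u\cdot h_1,\dots,u\cdot h_n)$ with $u\in\F_q^{n-k}$, so such a codeword exists if and only if $h_i\notin\langle h_j:j\in Q_i\rangle$. Therefore
\[
\Pr\bigl[g_i\notin\langle g_j:j\in P_i\rangle\bigr]+\Pr\bigl[h_i\notin\langle h_j:j\in Q_i\rangle\bigr]=1.
\]
Reversing the order shows that $Q_i$ has the same distribution as $P_i$. It remains to multiply by $n$ and apply~\eqref{eq:order} to $G$ and to $G^\perp$.
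\end{proof}

\section{Discussion and Future Work}\label{sec:conclusion}

We have shown that, under uniform draws, the expected recovery times of the encoded strands are $n$ times the inclusion probabilities of one random basis, which explains why they add up to $kn$. This description suggests two questions.
\begin{itemize}
\item For a systematic matrix, the largest expected recovery time of an information strand equals $n\max_{i\in[k]}\Pr[i\in B]$. Can estimates for these probabilities improve the known lower bounds for systematic codes?
\item Identity~\eqref{eq:key} requires the requested vector to be a column of $G$. Is there an equally simple description for an information strand of a non-systematic matrix, whose vector need not be a multiple of any column?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{cover}
D.~Bar-Lev, O.~Sabary, R.~Gabrys, and E.~Yaakobi, ``Cover your bases: How to minimize the sequencing coverage in DNA storage systems,'' \emph{IEEE Transactions on Information Theory}, vol.~71, no.~1, pp.~192--218, 2025.

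\bibitem{GBRY}
A.~Gruica, D.~Bar-Lev, A.~Ravagnani, and E.~Yaakobi, ``A combinatorial perspective on random access efficiency for DNA storage,'' \emph{IEEE Transactions on Information Theory}, 2025. Numbering refers to arXiv:2401.15722.

\bibitem{geometry}
A.~Gruica, M.~Montanucci, and F.~Zullo, ``The geometry of codes for random access in DNA storage,'' \emph{Designs, Codes and Cryptography}, vol.~94, no.~5, art.~114, 2026.

\bibitem{first}
A.~Boruchovsky, O.~Elishco, R.~Gabrys, A.~Gruica, I.~Tamo, and E.~Yaakobi, ``Making it to first: The random access problem in DNA storage,'' arXiv:2501.12274, 2025.

\bibitem{WY}
C.~Wang and E.~Yaakobi, ``Random access in DNA storage: Algorithms, constructions, and bounds,'' arXiv:2601.07053, 2026.

\bibitem{CK}
J.~Cao and H.~M. Kiah, ``Analytic combinatorial method for coded coupon collection,'' arXiv:2611.41171, 2026.

\bibitem{matroid}
D.~Bar-Lev, H.~H. L\'opez, G.~L. Matthews, and F.~Salizzoni, ``A matroidal framework for random access in linear codes,'' arXiv:2610.28820, 2026.

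\bibitem{edmonds}
J.~Edmonds, ``Matroids and the greedy algorithm,'' \emph{Mathematical Programming}, vol.~1, pp.~127--136, 1971.

\bibitem{wald}
A.~Wald, ``On cumulative sums of random variables,'' \emph{The Annals of Mathematical Statistics}, vol.~15, no.~3, pp.~283--296, 1944.

\bibitem{shapley}
L.~S. Shapley, ``A value for $n$-person games,'' in \emph{Contributions to the Theory of Games II}, pp.~307--317, Princeton University Press, 1953.

\bibitem{exit}
A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Transactions on Information Theory}, vol.~50, no.~11, pp.~2657--2673, 2004.

\bibitem{pi4}
D.~Bar-Lev, O.~Elishco, and R.~Gabrys, ``A $\pi/4$ lower bound for random access in symmetric linear ensembles under optimal decoding,'' arXiv:2610.38446, 2026.

\end{thebibliography}

\end{document}
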